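# Lower Bounds for Mixed Effects Differential Equation Models of Cell Polarity with an Unknown Protein Pool

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiao, Brunel, Yang and Cui (2016) estimated the feedback rates in an integro-differential model of ROP1 polarity from $m$ pollen tubes, each measured at $n$ positions. They treated the total amount of protein $R_{tot}$ as known, and a single tube cannot identify it. We determine how far this assumption can be removed, for a uniform design with Gaussian errors. We consider tubes that share $R_{tot}$, lie at the larger of the two steady states, and have bounded rates whose logarithmic distance from the existence boundary has a $\beta$-Hölder density that is positive at zero. The existence constraint then identifies $R_{tot}$. Put $s=2\beta+1$ and let $m,n\to\infty$. If $m=o(n^s)$, we prove a minimax lower bound with the exact constant and attain it by an explicit estimator that converges faster than $m^{-1/2}$. If $m$ is at least of order $n^s$ and $\log m=o(n)$, the minimax rate is $\{n\log^3(e+m/n^s)\}^{-s/2}$. Consequently, for $m$ at most polynomial in $n$, the population positive feedback rate can be estimated uniformly at rate $m^{-1/2}$ without knowing $R_{tot}$ if and only if $m=O(n^{2\beta+1})$.

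KEYWORDS: Cell polarity, Constrained mixed effects model, Endpoint estimation, Identifiability, Minimax lower bound.

## 1. Introduction

A pollen tube grows only at its tip, where a cap of the signaling protein ROP1 forms on the plasma membrane. Positive feedback recruits protein to the cap from a limited pool, while negative feedback and diffusion remove it. The strengths of the two feedbacks have to be inferred from fluorescence profiles.

Xiao, Brunel, Yang and Cui (2016), henceforth XBYC, described the cap by an integro-differential equation (IDE), building on the yeast model of Altschuler et al. (2008). They characterized the rates $(k_{nf},k_{pf})$ for which a positive steady state exists, proved that the rates are identifiable, and gave a root-$m$ theory for $m$ tubes. These results take the pool size $R_{tot}$ as known. In their data analysis it is set to 30 after the intensities have been rescaled. The choice matters: if $R_{tot}$ is free, one profile is compatible with an unbounded interval of values of $k_{pf}$.

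In this paper we ask how far their results extend to an unknown pool. The two steady states found by XBYC merge on the boundary of the existence region. At this fold the membrane carries exactly the fraction $(\alpha-1)/\alpha$ of the pool, whatever the rates, where $\alpha$ is the feedback exponent. A population whose rates reach the boundary therefore reveals $R_{tot}$ through the lower endpoint of its membrane masses. Our main result is a pair of lower bounds on how well this can be done, together with estimators that attain them.

There is related work on both identifiability and endpoints. Lavielle and Aarons (2016) showed that parametric assumptions on random effects can identify parameters that one individual cannot. For error-free data whose density vanishes linearly at the endpoint, Woodroofe (1972) obtained the rate $(m\log m)^{-1/2}$ when the shape is known, and Hall (1982) treated shapes specified only near the endpoint. Girard, Guillou and Stupfler (2012) estimated endpoints from high-order moments, an idea that we use. Hall and Simar (2002) reduced the bias caused by small errors at a sharp boundary. Goldenshluger and Tsybakov (2004) and Brunel, Klusowski and Yang (2021) obtained logarithmic rates for Gaussian errors of fixed variance. Carpentier et al. (2021) estimated a minimum Gaussian mean by combining Chebyshev polynomials with the empirical Laplace transform. Our second upper bound uses a related device, and the power $3/2$ of a logarithm also occurs in their rates.

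These results do not give the risk in our problem, where the shape is unknown and each mass is measured with an error of order $n^{-1/2}$. To our knowledge, the identification through the fold, the exact constant as a function of $(m,n)$, and the threshold $m\asymp n^{2\beta+1}$ with the rate beyond it are new.

Section 2 describes the fold, and Section 3 treats identifiability. Section 4 states the lower bounds, the estimators and the consequence for $k_{pf}$. Section 5 discusses the scope of the results. The longer proofs are in the Appendix.

## 2. The Integro-Differential Equation Model and Its Fold

Fix $\alpha>1$, $D>0$ and $0<L_0<\infty$, and write $\rho=R_{tot}$. The steady-state profile solves

$$-DR''=-k_{nf}R+k_{pf}R^\alpha\Big(1-\frac M\rho\Big),\qquad M=\int_{-L_0}^{L_0}R,\qquad R(\pm L_0)=0. \tag{1}$$

Let $u_c$ be the unique positive solution of $-u''=-u+u^\alpha$ with $u(\pm c)=0$. Put

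$$\mu=\sqrt{k_{nf}/D},\qquad w_\mu(x)=u_{\mu L_0}(\mu x),\qquad S(\mu)=\int_{-L_0}^{L_0} w_\mu .$$

XBYC (Section 3.1) show that the positive solutions of (1) are exactly the functions $R=\lambda w_\mu$ with $\lambda>0$ and

$$k_{pf}\,\lambda^{\alpha-1}(1-M/\rho)=k_{nf},\qquad M=\lambda S(\mu). \tag{2}$$

Define the *fold mass* $\theta$, the critical rate $k_c$ and the *margin* $\zeta$ by

$$\theta=\frac{\alpha-1}{\alpha}\rho,\qquad k_c=\alpha k_{nf}\{S(\mu)/\theta\}^{\alpha-1},\qquad \zeta=\log(k_{pf}/k_c).$$

The discriminant condition $\Lambda\le0$ of XBYC is the condition $\zeta\ge0$.

**Lemma 1.** *Write $M=\theta(1+t)$, with $-1<t<1/(\alpha-1)$. Then (2) is equivalent to $\zeta=\Gamma(t)$, where*

$$\Gamma(t)=-(\alpha-1)\log(1+t)-\log\{1-(\alpha-1)t\},\qquad \Gamma'(t)=\frac{\alpha(\alpha-1)t}{(1+t)\{1-(\alpha-1)t\}}.$$

*Moreover, $S$ is smooth, and $w_\mu(x)$ is smooth in $(\mu,x)$ for $|x|<L_0$.*

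Thus each $\zeta>0$ gives a lower solution with $M<\theta$ and an upper solution with $M>\theta$.

**Remark 1.** The lower solution is linearly unstable for the time-dependent equation of XBYC. The Appendix recalls the standard argument (cf. Wei, 1999). This motivates our assumption that observed tubes lie at the upper solution.

## 3. Identifiability Analysis

### 3.1 Failure of identifiability away from the fold

**Proposition 1.** *Consider any collection of profiles $\lambda w_\mu$ with masses in $[M_-,M_+]$, where $M_+<\alpha M_-/(\alpha-1)$. For every $\rho\in(M_+,\alpha M_-/(\alpha-1))$, there are rates for which all these profiles are upper solutions of (1).*

*Proof.* Each mass satisfies $\theta<M<\rho$. Set $k_{nf}=D\mu^2$ and solve (2) for $k_{pf}$. ∎

For a single tube, the resulting values of $k_{pf}$ fill the interval $(\alpha k_{nf}\lambda^{1-\alpha},\infty)$. Some assumption on the population is therefore needed.

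### 3.2 Identifiability of $R_{tot}$ from multiple pollen tubes

The rates of tubes $i=1,\dots,m$ are i.i.d., and $R_i$ is the upper solution for a common $\rho$. We observe $(X_{ij},Y_{ij})$, where

$$Y_{ij}=R_i(X_{ij})+\epsilon_{ij},\qquad j=1,\dots,n.$$

The $X_{ij}$ are uniform on $[-L_0,L_0]$, and the $\epsilon_{ij}$ are $N(0,\sigma^2)$ with fixed $\sigma>0$. Positions, errors and rates are mutually independent.

For $\beta>0$ and $\beta_0=\lceil\beta\rceil-1$, define on $[0,\infty)$

$$\|p\|_\beta=\max_{j\le\beta_0}\|p^{(j)}\|_\infty+\sup_{x\ne y}\frac{|p^{(\beta_0)}(x)-p^{(\beta_0)}(y)|}{|x-y|^{\beta-\beta_0}}.$$

Fix a large constant $B$. Let $\mathcal M$ be the class of models satisfying the following conditions.

- **(A1)** $\rho$ and $\mu_i$ lie in $[1/B,B]$.
- **(A2)** $\zeta_i$ has a density $p$ supported in $[0,B]$, with $\|p\|_\beta\le B$ and $p(0)\ge1/B$.
- **(A3)** The mean $(\bar\mu,\bar\lambda)=E(\mu_i,\lambda_i)$ satisfies $1-\bar\lambda S(\bar\mu)/\rho\ge1/B$.

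The dependence between $\mu_i$ and $\zeta_i$ is unrestricted. Condition (A2) replaces the Gaussian law that XBYC put on $(\mu_i,\lambda_i)$. It describes rates that vary smoothly across the existence boundary, when cells with no polarized state are not sampled. Condition (A3) is their population-level constraint, with a margin.

Throughout, write

$$s=2\beta+1,\qquad J=\lceil s\rceil-1,\qquad \kappa=\alpha(\alpha-1)p(0).$$

By Lemma 1, $M_i/\theta-1$ has density $p(\Gamma(t))\Gamma'(t)\sim\kappa t$ as $t\downarrow0$. Hence $\theta$ is the lower endpoint of the law of $M_i$. To express it through moments, put

$$V_i=B+1-M_i,\qquad b=B+1-\theta,\qquad \nu_q=EV_i^q .$$

Note that $1\le V_i\le b$.

**Lemma 2.** *Uniformly over $\mathcal M$, the variable $\log(b/V_i)$ has a density*

$$f(u)=\Pi(u)+O(u^s)\quad(u\ge0),\qquad \Pi(u)=\sum_{j=1}^Jc_ju^j, \tag{3}$$

*with bounded $c_j$ and $c_1=\kappa b^2/\theta^2$. Further, $\nu_q\asymp b^qq^{-2}$ for $q\ge1$, and as $q\to\infty$,*

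$$\nu_q\sim c_1b^qq^{-2},\qquad \frac{\log(q^2\nu_q)}q=\log b+\sum_{j=1}^Jd_jq^{-j}+O(q^{-s}), \tag{4}$$

*where the $d_j$ are bounded and do not depend on $q$.*

The law of the profiles thus determines $\rho$, and (2) then determines the rates.

## 4. Parameter Estimation

Let $m,n\to\infty$. We distinguish two regimes.

**Regime I:** $m/n^s\to0$. Here we put

$$T=\frac12\log\min(m,n)-\frac1{2s}\log m,$$

which tends to infinity.

**Regime II:** $\liminf m/n^s>0$ and $\log m=o(n)$. Here we put

$$K=\log(e+m/n^s),\qquad r_{m,n}=(nK^3)^{-s/2}.$$

As in XBYC, the population positive feedback rate is obtained by converting the mean parameters:

$$\bar k_{pf}=\frac{D\bar\mu^2\bar\lambda^{1-\alpha}}{1-\bar\lambda S(\bar\mu)/\rho}. \tag{5}$$

### 4.1 Lower bounds

Call $P_0\in\mathcal M$ *regular* if its density $p_0$ is smooth with compact support in $[0,B)$, the variables $\mu_i$ and $\zeta_i$ are independent, and the inequalities on $\rho_0$, on $p_0$ and in (A3) are strict. Such models exist for large $B$, for example with $\mu_i\equiv1$.

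Fix $\varepsilon>0$. Let $\mathcal N$ consist of the members of $\mathcal M$ in which $\mu_i$ has the same law as under $P_0$, is independent of $\zeta_i$, and $|\rho-\rho_0|+\|p-p_0\|_\beta<\varepsilon$.

**Proposition 2.** *Let $P_0$ be regular. The infima below are over all estimators.*

*(a) In Regime I,*

$$\lim_{A\to\infty}\ \liminf\ \inf_{\hat\rho}\ \sup_{P\in\mathcal N}E_P\min\Big\{\kappa\, mT\Big(\frac{\hat\rho}\rho-1\Big)^2,\ A^2\Big\}\ \ge\ 1 .$$

*(b) In Regime II, there is $c>0$ such that*

$$\liminf\ \inf_{\hat\rho}\ \sup_{P\in\mathcal N}P\big(|\hat\rho-\rho|\ge c\,r_{m,n}\big)\ \ge\ \frac14 .$$

*The bound in (b) also holds for estimating $\bar k_{pf}$.*

The proof lowers the pool size and compensates by a small change in $p$. The law of the masses then changes only near the fold, and a prescribed number of its moments do not change at all.

### 4.2 Estimators attaining the bounds

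Given tube $i$, the variables $W_{ij}=B+1-2L_0Y_{ij}$ are i.i.d. with mean $V_i$. For integers $1\le q\le n$, an unbiased estimator of $\nu_q$ is therefore

$$\hat\nu_q=\frac1m\sum_{i=1}^mU_{iq},\qquad U_{iq}=\binom nq^{-1}\sum_{j_1<\dots<j_q}W_{ij_1}\cdots W_{ij_q}.$$

In Regime I we use the following procedure. It needs neither $\sigma$ nor a numerical solution of the IDE.

1. Solve the Vandermonde system $\sum_{k=1}^{J+1}a_kk^{-j}=\mathbf 1\{j=0\}$, $0\le j\le J$.
2. For each of the $N$ integers $l\in[T^{3/2},T^2-T^{3/2}]$, put $q_l=\lceil m^{1/(2s)}e^{l/T}\rceil$.
3. Compute
$$\log\hat b=\frac1N\sum_l\sum_{k=1}^{J+1}a_k\frac{\log\{(kq_l)^2\hat\nu_{kq_l}\}}{kq_l}.$$
4. Return $\hat\rho=\frac{\alpha}{\alpha-1}(B+1-\hat b)$, or $\hat\rho=1$ if step 3 is undefined.

**Proposition 3.** *In Regime I, uniformly over $\mathcal M$,*

$$\sqrt{\kappa\, mT}\,(\hat\rho/\rho-1)\xrightarrow{d}N(0,1).$$

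*Hence the constant in Proposition 2(a) is exact.*

**Remark 2.** If $n\ge m$, then $T=\frac{\beta}{2\beta+1}\log m$. Woodroofe's variance for a known shape corresponds to $T=\frac12\log m$. Not knowing $p$ therefore reduces the information by the factor $2\beta/(2\beta+1)$.

In Regime II we use a constrained method of moments. The constants $N_0$ (a large integer) and $c_*$ (small) are chosen in the proof.

1. Put $N=N_0+\lceil c_*K\rceil$, $d=\lceil\sqrt{n/N}\rceil$ and $\mathcal Q=\{d,2d,\dots,(J+1)(J+3)Nd\}$.
2. Fix a countable subfamily of $\mathcal M$ whose vectors $(\nu_q)_{q\in\mathcal Q}$ are dense among those of $\mathcal M$. Take its first member for which $\max_{q\in\mathcal Q}|\hat\nu_q/\nu_q-1|$ is within $m^{-1/2}$ of the infimum.
3. Return the pool size $\tilde\rho$ of that member.

**Proposition 4.** *In Regime II, $\tilde\rho-\rho=O_P(r_{m,n})$ uniformly over $\mathcal M$. Hence the rate in Proposition 2(b) is exact for $\rho$.*

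### 4.3 The positive feedback rate

**Corollary 1.** *Let $m,n\to\infty$ with $m\le n^a$ for some fixed $a$. All rates below are uniform over $\mathcal M$.*

1. *If $R_{tot}$ is known, there is an estimator $\hat k^\circ$ with $\hat k^\circ-\bar k_{pf}=O_P(m^{-1/2})$.*
2. *If $R_{tot}$ is unknown, an estimator with this rate exists if and only if $m=O(n^{2\beta+1})$.*
3. *If $m=o(n^{2\beta+1})$, there is an estimator that does not use $R_{tot}$ and equals $\hat k^\circ+o_P(m^{-1/2})$.*

For a Lipschitz density of the margin, the threshold is $m\asymp n^3$.

## 5. Discussion

In XBYC the existence constraint restricts the parameter space but does not enter the limiting distributions. For a population that reaches the constraint, it supplies a parameter that no single profile identifies. When $m=o(n^{2\beta+1})$, this costs nothing to first order. Beyond that threshold, within Regime II, more tubes improve the error only logarithmically, whatever method is used.

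The upper bounds rely on a common pool size, a known $\beta$, and $p(0)>0$. Proposition 1 shows that the last condition cannot simply be omitted. The results are asymptotic. We do not claim that the twelve tubes analyzed by XBYC satisfy (A2), or that our tuning suits a sample of that size.

## Appendix: Proofs

Constants $c,C$ may change from line to line. They may depend on the fixed model constants, on $P_0$ and $\varepsilon$ in A.3, and on a lower bound for $m/n^s$ in Regime II. Statements are for sufficiently large $m$ and $n$.

### A.1 Proof of Lemma 1 and Remark 1

Substituting $\lambda=\theta(1+t)/S(\mu)$ and $1-M/\rho=\{1-(\alpha-1)t\}/\alpha$ in (2) gives $k_{pf}=k_ce^{\Gamma(t)}$.

Let $a=u_c(0)=\max u_c$ and $a_*=2a^{\alpha-1}/(\alpha+1)$. Conservation of energy gives $a_*>1$ and

$$c=\int_0^1Q(y)^{-1/2}dy,\qquad \int u_c=2a\int_0^1y\,Q(y)^{-1/2}dy,$$

where $Q(y)=a_*(1-y^{\alpha+1})-(1-y^2)\ge(a_*-1)(1-y^{\alpha+1})$. This lower bound justifies repeated differentiation under the integrals, and $dc/da<0$. Hence $a$ and $\int u_c$ are smooth in $c$. Smooth dependence on initial data gives the claim for $w_\mu$.

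For Remark 1, the linearized operator is $\phi\mapsto\mathcal L\phi-(k_{pf}/\rho)R^\alpha\int\phi$, where

$$\mathcal L=D\partial_x^2-k_{nf}+\alpha k_{pf}(1-M/\rho)R^{\alpha-1}$$

with Dirichlet conditions. Since $\mathcal LR=(\alpha-1)k_{pf}(1-M/\rho)R^\alpha>0$, the top eigenvalue $z_0$ of $\mathcal L$ is positive. The second eigenfunction is odd. Testing it on $(0,L_0)$ against $R'$, which solves $\mathcal LR'=0$, shows that its eigenvalue is negative.

Thus $(k_{pf}/\rho)\int(\mathcal L-z)^{-1}R^\alpha$ is continuous on $[0,z_0)$ and tends to $+\infty$ at $z_0$. At $z=0$ it equals $M/\{(\alpha-1)(\rho-M)\}$, which is less than 1 when $M<\theta$. It therefore equals 1 at some $z>0$, and that $z$ is an eigenvalue of the linearized operator. ∎

### A.2 Proof of Lemma 2

We have $f=(p\circ\gamma)\gamma'$ with $\gamma(u)=\Gamma\{(b/\theta)(1-e^{-u})\}$. Each derivative of $\gamma$ is uniformly bounded where $u\ge0$ and $\gamma\le B$. Also $\gamma(0)=\gamma'(0)=0$ and $\gamma''(0)=\alpha(\alpha-1)b^2/\theta^2$.

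Replacing $p$ by its Taylor polynomial of degree $\beta_0$ changes $f$ by $O(\gamma^\beta\gamma')=O(u^s)$. Expanding the resulting smooth function gives (3) near zero. Away from zero, (3) holds because $f$ is bounded.

Consequently,

$$\nu_q=b^q\int_0^\infty e^{-qu}f(u)\,du=b^qq^{-2}\Big\{\sum_{j=1}^Jj!\,c_jq^{1-j}+O(q^{1-s})\Big\}.$$

Since $f(u)\ge cu$ near zero, $\nu_q\asymp b^qq^{-2}$ for all $q\ge1$. Expanding the logarithm and using $J\ge s-1$ gives (4). ∎

### A.3 Proof of Proposition 2

We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The correction must lie on one side of the endpoint, so we first construct a one-sided kernel. Its derivative bounds do not depend on the number of matched moments.

**Lemma 3.** *For integers $k,\ell\ge2$ and $h>0$, there is $G\in C^{\ell-2}(\mathbb R)$, supported in $[0,\ell k^2h]$, such that*

$$\int G=1,\qquad \int t^jG(t)\,dt=0\quad(1\le j<k),\qquad \|G^{(j)}\|_\infty\le C_\ell\, h^{-1-j}\quad(j\le\ell-2).$$

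*Proof.* Let $G_0(t)=3(1-t)^2\mathbf 1_{[0,1]}(t)$. Its Fourier transform is

$$\hat G_0(\omega)=\omega^{-3}\{6(\omega-\sin\omega)+3i(\omega^2-2+2\cos\omega)\}.$$

Since $G_0$ has total variation 6, $|\hat G_0(\omega)|\le6/|\omega|$. Moreover,

$$\omega^6\{1-|1-\hat G_0(\omega)|^2\}=12\omega^3(\omega-\sin\omega)-36(\omega-\sin\omega)^2-9(\omega^2-2+2\cos\omega)^2.$$

The right side vanishes at zero and has derivative $12\omega^3(1-\cos\omega)$. Hence $|1-\hat G_0|\le1$ on $\mathbb R$. Define

$$\hat G(\omega)=\big[1-\{1-\hat G_0(kh\omega)\}^k\big]^\ell .$$

This is a polynomial of degree $\ell k$ in $\hat G_0(kh\omega)$ with no constant term, which gives the support. The expansion $\hat G=1+O(\omega^k)$ at zero gives the moments. Finally, $|1-z^k|\le\min(2,k|1-z|)$ for $|z|\le1$, so $|\hat G(\omega)|\le\min\{2,6/(h|\omega|)\}^\ell$. Fourier inversion gives the derivative bounds. ∎

We now construct the alternatives. In every model let $t=M/\theta_0-1$, where $\theta_0$ is the fold mass of $P_0$. Under $P_0$, $t$ has density $g_0=(p_0\circ\Gamma)\Gamma'$ for $t\ge0$, extended by zero. It is compactly supported, smooth on $[0,\infty)$ and Lipschitz on $\mathbb R$.

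Replacing $\rho_0$ by $(1-\delta)\rho_0$ while keeping $p_0$ would give the density

$$\tilde g_\delta(t)=\frac1{1-\delta}\,g_0\Big(\frac{t+\delta}{1-\delta}\Big).$$

Fix a smooth $\chi$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Take $G$ from Lemma 3 with $\ell=2\lceil\beta\rceil+3$, and set

$$F_\delta(t)=\chi(t/h)\{\tilde g_\delta(t)-g_0(t)\},\qquad g_\delta=g_0+F_\delta-F_\delta*G,\qquad W=(\ell k^2+2)h .$$

Let $P_\delta$ have pool $(1-\delta)\rho_0$ and $t\sim g_\delta$, with $\mu$ independent of $t$ and distributed as under $P_0$. The rates are defined by (2).

**Lemma 4.** *There is $c_0>0$ such that, if $W\le c_0$ and $0\le\delta\le c_0h^s$, then:*

1. *$g_\delta-g_0$ is supported in $[-\delta,W]$, is bounded by $C\delta$, and has zero moments of orders $0,\dots,k-1$.*
2. *$P_\delta\in\mathcal N$, its margin density satisfies $\|p_\delta-p_0\|_\beta\le C\delta h^{-s}$, and $(\bar\mu,\bar\lambda)$ is the same as under $P_0$.*
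3. *$g_\delta(t)=g_0(t)+\kappa_0\delta+O\{\delta(t+\delta)/h\}$ for $0\le t\le W$.*

*Proof.* The function $F_\delta$ is $O(\delta)$ and is supported in $[-\delta,2h]$, so $\|F_\delta\|_1\le C\delta h$. Therefore

$$\|(F_\delta*G)^{(j)}\|_\infty\le C\delta h^{-j},\qquad j\le\ell-2. \tag{6}$$

Together with $\hat F_\delta(1-\hat G)=O(\omega^k)$, this proves part 1.

For $t\ge0$ we have $\tilde g_\delta-g_0=\kappa_0\delta+O\{\delta(t+\delta)\}$ and $\chi(t/h)=1+O(t/h)$. Also $F_\delta*G$ vanishes at $-\delta$, so (6) bounds it by $C\delta(t+\delta)/h$. This proves part 3.

For part 2, write

$$g_\delta-\tilde g_\delta=-\{1-\chi(t/h)\}(\tilde g_\delta-g_0)-F_\delta*G .$$

On $[0,\infty)$ each derivative of $\tilde g_\delta-g_0$ is $O(\delta)$. Pass to the coordinate $y=(t+\delta)/(1-\delta)$, which equals $M/\theta-1$ for the new pool. In this coordinate $g_\delta$ becomes $g_0+\psi$, where $\psi\in C^{\ell-2}(\mathbb R)$ vanishes on $(-\infty,0]$ and $\|\psi^{(i)}\|_\infty\le C\delta h^{-i}$ for $i\le\ell-2$.

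Thus $p_\delta=p_0+\pi_\delta$, with $\pi_\delta(\Gamma(y))=\psi(y)/\Gamma'(y)$. It is supported in $[0,B)$ when $c_0$ is small. Since $y/\Gamma'(y)$ is a polynomial,

$$|\pi_\delta^{(j)}(\Gamma(y))|\le C\sum_{i\le j}|\psi^{(i)}(y)|\,y^{i-1-2j}\le C\delta h^{-1-2j},\qquad j\le\lceil\beta\rceil .$$

For $y\ge h$ the last step is immediate. For $y<h$ it follows from Taylor's bound $|\psi^{(i)}(y)|\le C\delta h^{-2j-1}y^{2j+1-i}$, which applies because $2j+1\le\ell-2$.

Increments of $\pi_\delta^{(\beta_0)}$ over a distance $x$ are therefore at most $C\delta h^{-1-2\beta_0}\min(1,x/h^2)$. This gives $\|\pi_\delta\|_\beta\le C\delta h^{-s}$.

For $t>W$ we have $g_\delta=g_0\ge0$. At the margins corresponding to $t\le W$, we have $p_0\ge p_0(0)/2>\|\pi_\delta\|_\infty$. So $g_\delta$ is nonnegative, and by part 1 it integrates to one. Finally, $\bar\lambda=E(M)E\{1/S(\mu)\}$ is unchanged because $k\ge2$. The strict inequalities at $P_0$ now give $P_\delta\in\mathcal N$. ∎

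Let $\varphi_\tau$ denote the $N(0,\tau^2)$ density.

**Lemma 5.** *Suppose $g\ge0$ and $g(t)\ge ct$ on $[0,\tau]$. Let $\Delta$ be integrable and supported in $[-\tau,x\tau]$, where $x\ge2$, with zero moments of all orders below $k\ge0$. Then*

$$\int\frac{(\Delta*\varphi_\tau)^2}{g*\varphi_\tau}\le\frac{C\|\Delta\|_1^2}{\tau^2}\sum_{j\ge k}\frac{x^{2j}}{j!}.$$

*Proof.* The density $2t/\tau^2$ on $[0,\tau]$ has mean $a=2\tau/3$. Jensen's inequality gives $g*\varphi_\tau(y)\ge c\tau^2\varphi_\tau(y-a)$. Now use

$$\int\frac{\varphi_\tau(y-t)\varphi_\tau(y-t')}{\varphi_\tau(y-a)}\,dy=e^{(t-a)(t'-a)/\tau^2}.$$

Expand the exponential and note that $|t-a|\le x\tau$ on the support of $\Delta$. ∎

**Step 1: Reduction to Gaussian noise.** We have $Y_{ij}=(1+t_i)\phi_{ij}+\epsilon_{ij}$, where $\phi_{ij}=\theta_0w_{\mu_i}(X_{ij})/S(\mu_i)$. By Lemma 1, $\phi_{ij}\le C_0$ for a constant $C_0$.

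Given $\mu_i$ and the positions, the least squares estimate of $t_i$ has a Gaussian error of variance at least $\tau^2=\sigma^2/(C_0^2n)$. The residuals are independent of this estimate and of $t_i$. Hence the data can be generated from $m$ independent draws from $g_\delta*\varphi_\tau$ by a randomization that does not depend on $\delta$. It suffices to bound divergences for these draws.

**Step 2: Proof of (b).** Take $k=36+\lceil K\rceil$ and choose $h$ so that $W=\tau\sqrt k/3$. Then $h\asymp(nK^3)^{-1/2}$, and $W\to0$ because $\log m=o(n)$. Let $\delta=c'h^s$ with $c'\le c_0$.

Lemma 4 gives $\|g_\delta-g_0\|_1\le C\delta W$. By Lemma 5 and $j!\ge(j/e)^j$,

$$m\,\chi^2(g_\delta*\varphi_\tau,\ g_0*\varphi_\tau)\le Cm\delta^2k\sum_{j\ge k}(e/9)^j\le Cc'^2\,\frac m{n^s}\,k^{1-3s}e^{-k}\le Cc'^2 .$$

For small $c'$, the laws of the full data under $P_0$ and $P_\delta$ are within $1/2$ in total variation. Their pool sizes differ by $\rho_0\delta\asymp r_{m,n}$. They share $(\bar\mu,\bar\lambda)$, so by (5) their values of $\bar k_{pf}$ also differ by an amount of order $r_{m,n}$. Under one of the two models, any estimator errs by at least half the difference with probability at least $1/4$.

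**Step 3: Hellinger distances in Regime I.** Take $k=2$, $h=m^{-1/(2s)}$ and $\delta_m=(\kappa_0mT)^{-1/2}$. Consider $\delta=v\delta_m$ and $\delta'=v'\delta_m$, with $v,v'$ in a fixed bounded subset of $[0,\infty)$. Since $\delta_mh^{-s}\to0$, Lemma 4 applies and $\kappa\to\kappa_0$ on this family.

Put $\tau_*=\max(\tau,m^{-1/2})$. Then $\delta_m=o(\tau_*)$ and $\log(W/\tau_*)=T+O(1)$. Part 3 of Lemma 4 gives $g_\delta(t)=\kappa_0(t+\delta)\{1+o(1)\}$ uniformly on $[0,W]$.

For nonnegative functions, $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ is subadditive in the pair $(f,g)$ and does not increase under convolution with a probability density. Split $g_\delta$ and $g_{\delta'}$ at $\tau_*$ before convolving. The parts on $t>\tau_*$ contribute at most

$$\int_{\tau_*}^W\frac{\{\kappa_0(\delta-\delta')+O(\delta_mt/h)\}^2}{4\kappa_0t\{1+o(1)\}}\,dt=\frac{\kappa_0T(\delta-\delta')^2}4\{1+o(1)\}+O(\delta_m^2).$$

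If $\tau_*=\tau$, the parts on $t\le\tau_*$ contribute $O(\delta_m^2)$, by Lemma 5 with $k=0$ and $x=2$. Otherwise they contribute at most

$$C\delta_m^2+C\int_{\delta_m}^{m^{-1/2}}\frac{\delta_m^2}{t}\,dt=O(\delta_m^2\log T).$$

Both remainders are $o(1/m)$. Let $f_v$ be the density of the full data under $P_{v\delta_m}$. Since $H^2$ is subadditive over independent observations, uniformly in $v$ and $v'$,

$$H(f_v,f_{v'})\le\tfrac12|v-v'|+o(1). \tag{7}$$

**Step 4: Proof of (a).** We use a Hellinger version of the van Trees argument (cf. Takatsu and Kuchibhotla, 2024). Give $v$ the prior $\varpi(v)=(2/v_0)\sin^2(\pi v/v_0)$ on $[0,v_0]$, so that $\|(\sqrt\varpi)'\|_2=\pi/v_0$. For any estimator put $Z=(1-\hat\rho/\rho_0)/\delta_m-v$. Then $|Z|\le|\hat\rho/\rho-1|/\delta_m$.

Fix $0<\eta\le1$. By (7) and the triangle inequality, the joint densities $\varpi(v)f_v$ and $\varpi(v+\eta)f_{v+\eta}$ are within Hellinger distance $\eta(\frac12+\pi/v_0)+o(1)$. Passing from the first to the second shifts the law of $Z$ by $\eta$.

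Let $\psi_A$ denote truncation to $[-A,A]$, where $A>1$, and put $y^2=E\psi_A(Z)^2$. The Markov and Cauchy–Schwarz inequalities give

$$\eta\Big\{1-\frac{y^2}{(A-1)^2}\Big\}\le E\{\psi_A(Z+\eta)-\psi_A(Z)\}\le(2y+\eta)\Big\{\eta\Big(\frac12+\frac\pi{v_0}\Big)+o(1)\Big\}.$$

The Bayes risk $y^2$ is at most $1+o(1)$ times the maximal risk in (a). Let $y_A^2$ be the lower limit of the minimax risk. Let $m,n\to\infty$, then $\eta\to0$ and $v_0\to\infty$. We obtain $1\le y_A+y_A^2/(A-1)^2$, and letting $A\to\infty$ proves (a). ∎

### A.4 Proof of Proposition 3

**Lemma 6.** *For $1\le q,q'\le n$,*

$$\nu_{q+q'}\le EU_{iq}U_{iq'}\le e^{Cqq'/n}\nu_{q+q'},\qquad EU_{iq}^4\le e^{Cq^2/n}\nu_{4q}.$$

*Proof.* Condition on the tube. The $W_{ij}$ have mean $V\ge1$, variance $v\le C$ and bounded fourth moment. Let $I$ be the size of the intersection of independent uniform subsets of $\{1,\dots,n\}$ of sizes $q$ and $q'$. The conditional mean of $U_{iq}U_{iq'}$ is $V^{q+q'}E(1+v/V^2)^I$. The first claim follows from

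$$E\binom Ij=\binom qj\binom{q'}j\Big/\binom nj\le\frac{(qq'/n)^j}{j!}.$$

Next, $U_{iq}$ is the average, over permutations of the observations, of a product of $q$ means of disjoint blocks of size $\lfloor n/q\rfloor$. Each block mean has fourth moment at most $V^4(1+Cq/n)$. Jensen's inequality gives the second claim. ∎

Put $e_{iq}=(U_{iq}/\nu_q-1)/q$, and let $\bar e_q$ be its average over $i$. Lemmas 2 and 6 give

$$\|e_{iq}\|_2\le Ce^{Cq^2/n},\qquad \|e_{iq}\|_4\le C\sqrt q\,e^{Cq^2/n}. \tag{8}$$

Every order $q$ used by $\hat b$ satisfies

$$m^{1/(2s)}e^{\sqrt T}\le q\le C\min(m,n)^{1/2}e^{-\sqrt T}. \tag{9}$$

By (4), (9) and the choice of the $a_k$, using the true moments in step 3 gives $\log b+O(m^{-1/2}e^{-s\sqrt T})$.

We have $\hat\nu_q/\nu_q=1+q\bar e_q$. By Chebyshev's inequality, $|q\bar e_q|\le1/2$ for all $O(T^2)$ orders, except with probability $O(T^2e^{-2\sqrt T})$. On that event,

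$$|q^{-1}\log(1+q\bar e_q)-\bar e_q|\le q\bar e_q^{\,2},$$

and the right side has mean $O(m^{-1/2}e^{-\sqrt T})$. Hence

$$\log\hat b-\log b=\frac1m\sum_{i=1}^m\xi_i+o_P\{(mT)^{-1/2}\},\qquad \xi_i=\frac1N\sum_{l,k}a_ke_{i,kq_l}.$$

Uniformly in the range (9), Lemmas 2 and 6 give

$$\operatorname{Cov}(e_{iq},e_{iq'})=\frac{1+o(1)}{c_1}\,\omega\Big(\log\frac q{q'}\Big)-\frac1{qq'},\qquad \omega(x)=\frac{e^x}{(1+e^x)^2}.$$

Here $1/(qq')=o(1/T)$, and $\omega$ is the logistic probability density. Since $|(\log\omega)'|\le1$, the rounding in $q_l$ changes $\omega$ only by a factor $1+o(1)$.

For fixed $k,k'$, the Riemann sum $T^{-1}\sum_{l'}\omega\{\log(k/k')+(l-l')/T\}$ is bounded. It tends to 1 uniformly over indices $l$ at distance at least $T^{3/2}$ from the ends of their range. As $N\sim T^2$ and $\sum a_k=1$, it follows that

$$\operatorname{Var}\xi_i=\frac{1+o(1)}{c_1T}.$$

By (8) and (9), $E\xi_i^4\le Cme^{-2\sqrt T}$. The Lyapunov ratio is thus $O(T^2e^{-2\sqrt T})$, and $\sqrt{c_1mT}(\log\hat b-\log b)\to N(0,1)$ uniformly. The result follows from $\hat\rho/\rho-1=-(\hat b-b)/\theta$ and $c_1=\kappa b^2/\theta^2$. ∎

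### A.5 Proof of Proposition 4

**Step 1: Kernels.** Put $r=J+3$ and define the Jackson-type kernel

$$H_N(v)=e^{-v}\Big(\frac{\sin N\phi}{N\sin\phi}\Big)^{2r},\qquad \cos^2\phi=e^{-v},\quad 0\le\phi<\frac\pi2 .$$

The ratio $\sin N\phi/\sin\phi$ is a Chebyshev polynomial in $\cos\phi$, either even or odd, whose absolute coefficients sum to at most $3^N$. Thus $H_N$ is a polynomial in $e^{-v}$ of degree at most $rN$, with no constant term and absolute coefficient sum at most $C^N$. Also

$$0\le H_N(v)\le e^{-v}\min[1,\{N^2(1-e^{-v})\}^{-r}]\le C(1+N^2v)^{-r}.$$

For $1\le k\le J+1$, let $\Phi_k(z)=H_{kN}(z/N^2)$. As $N\to\infty$, $\Phi_k(z)\to\Phi(k^2z)$ locally uniformly, where $\Phi(z)=(\sin\sqrt z/\sqrt z)^{2r}$. By dominated convergence,

$$\int_0^\infty z^j\Phi_k(z)\,dz\to k^{-2j-2}\int_0^\infty z^j\Phi(z)\,dz,\qquad 0\le j\le J.$$

The limiting matrix is a rescaled Vandermonde matrix, so it is invertible. Choose $N_0$ large. For $N\ge N_0$, we then have $\Phi_1\ge c$ on $[0,1]$, and some combination $\Psi$ of the $\Phi_k$ with bounded coefficients satisfies

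$$\int_0^\infty z^j\Psi(z)\,dz=\mathbf 1\{j=0\}\quad(0\le j\le J),\qquad |\Psi(z)|\le C(1+z)^{-r}. \tag{10}$$

Let $h=1/(dN^2)$, so that $h^s\asymp r_{m,n}$. Both $\Phi_1(u/h)$ and $\Psi(u/h)$ are combinations of $e^{-qu}$, $q\in\mathcal Q$, with absolute coefficient sum at most $C^N$.

**Step 2: Accuracy of the fitted moments.** Since $N=o(n)$, we have $d\to\infty$ and $\max\mathcal Q\le C\sqrt{nN}\le n$. By (8),

$$E\max_{q\in\mathcal Q}|\hat\nu_q/\nu_q-1|\le C^Nd\,m^{-1/2}.$$

The bases $C$ in these exponential bounds do not depend on $c_*$. For any such base, a small enough $c_*$ gives $C^N=O\{(m/n^s)^{1/4}\}$, and hence

$$C^Nm^{-1/2}=O\{n^{-s/2}(m/n^s)^{-1/4}\}=O(h^s). \tag{11}$$

In particular $C^Ndm^{-1/2}=O(h^{s-1})\to0$. Fix $A>1$. With probability at least $1-1/A$, the ratios of the true and fitted moments, in either order, are within $\eta=8AC^Ndm^{-1/2}$ of 1 for all $q\in\mathcal Q$. We work on this event, and constants may now depend on $A$.

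Label the two models so that their parameters $(b,f)$ and $(\tilde b,\tilde f)$ satisfy $\Delta=\log(b/\tilde b)\ge0$. Extend $\tilde f$ by zero to the negative axis. For $q\in\mathcal Q$,

$$\Big|\int_0^\infty e^{-qu}\{f(u)-\tilde f(u-\Delta)\}\,du\Big|\le\eta\,\nu_qb^{-q}\le C\eta d^{-2}.$$

Combine these inequalities using Step 1, substitute $u=hz$, and apply (11), absorbing the factor $N^2$ into $C^N$. This gives

$$\int_0^\infty F(z)\{f(hz)-\tilde f(hz-\Delta)\}\,dz=O(h^s),\qquad F\in\{\Phi_1,\Psi\}. \tag{12}$$

**Step 3: Distance between the endpoints.** Apply (4) at $q=d$ and $q=2d$. Both $(\tilde c_1/c_1)e^{-d\Delta}$ and $(\tilde c_1/c_1)e^{-2d\Delta}$ tend to 1, so $\tilde c_1/c_1\to1$.

Put $x=\Delta/h$. Insert (3) in (12) with $F=\Phi_1$ and divide by $h$. The remainders are integrable because $r>s+1$, and we obtain

$$\int_0^\infty\Phi_1(z)\min(z,x)\,dz\to0 .$$

Since $\Phi_1$ is nonnegative and at least $c$ on $[0,1]$, it follows that $x\to0$.

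Now take $F=\Psi$. By (3) and (10), $\int_0^\infty\Psi(z)f(hz)\,dz=O(h^s)$, whereas

$$\begin{aligned}\int_0^\infty\Psi(z)\tilde f(hz-\Delta)\,dz&=\tilde\Pi(-\Delta)-\int_0^x\Psi(z)\tilde\Pi(hz-\Delta)\,dz+O(h^s)\\&=-\tilde c_1\Delta+O(\Delta^2+x\Delta+h^s).\end{aligned}$$

Hence (12) gives $\Delta=O(h^s)$, and so $|\tilde\rho-\rho|=O(r_{m,n})$. All the bounds are uniform over $\mathcal M$. ∎

### A.6 Proof of Corollary 1

We first estimate $(\bar\mu,\bar\lambda)$ without using $\rho$. Since $m$ may be a large power of $n$, the individual estimates need a bias correction. We use a generalized jackknife (Schucany, Gray and Owen, 1971).

Let $\Xi_k(\mu,\lambda)$ be the vector of integrals $\int_{|x|\le L_0/2}x^j\lambda w_\mu(x)\,dx$, $0\le j<k$. It is smooth by Lemma 1. The full sequence of integrals determines $R=\lambda w_\mu$ on $|x|\le L_0/2$, where

$$R''=\mu^2R-\mu^2\lambda^{1-\alpha}R^\alpha .$$

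As $R$ and $R^\alpha$ are linearly independent, the sequence determines $(\mu,\lambda)$. Differentiating the same equation in the parameters shows that no nonzero tangent vector annihilates all the integrals.

Over $\mathcal M$, the pairs $(\mu_i,\lambda_i)$ lie in a fixed compact subset of $(0,\infty)^2$. By compactness, some $\Xi_k$ is an immersion on a compact neighborhood of this set, and hence separates nearby points. Increasing $k$ separates the remaining compact set of pairs. Thus there is a smooth, compactly supported map $F$ with $F\{\Xi_k(\mu_i,\lambda_i)\}=(\mu_i,\lambda_i)$.

Given tube $i$, the vectors with entries $2L_0X_{ij}^{l}\mathbf 1\{|X_{ij}|\le L_0/2\}Y_{ij}$, $0\le l<k$, are i.i.d. They have mean $\Xi_k(\mu_i,\lambda_i)$ and uniformly bounded moments of each order. Let $\bar Z_i(n')$ be the mean of the first $n'$ of them, and fix an integer $J'\ge a$. Taylor's formula gives

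$$E\{F(\bar Z_i(n'))\mid\mu_i,\lambda_i\}=(\mu_i,\lambda_i)+\sum_{j=1}^{J'}\gamma_{ij}(n')^{-j}+O\{(n')^{-J'-1}\},$$

where the $\gamma_{ij}$ do not depend on $n'$.

Combine the estimates at $n'=l\lfloor n/(J'+1)\rfloor$, $1\le l\le J'+1$, using the weights $a_l$ of Section 4.2 with $J'$ in place of $J$. The result has conditional bias $O(n^{-J'-1})$ and conditional variance $O(1/n)$. Its average over the tubes therefore equals

$$\frac1m\sum_{i=1}^m(\mu_i,\lambda_i)+o_P(m^{-1/2}).$$

By Lemma 1 and (A3), the map (5) has bounded derivatives in a neighborhood of the parameter set. Inserting this average and the true $\rho$ defines $\hat k^\circ$ and proves part 1. Inserting $\hat\rho$ from Proposition 3 instead proves part 3.

For part 2, suppose first that $m=O(n^s)$. Estimate $\rho$ from only $n_1=\min(n,\lceil m^{1/s}\rceil)$ positions per tube. Then $m\asymp n_1^s$, so Proposition 4 gives an error $O_P(m^{-1/2})$, and we insert this estimate in (5).

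Otherwise, $m/n^s\to\infty$ along a subsequence. Along it,

$$\sqrt m\,r_{m,n}=(m/n^s)^{1/2}K^{-3s/2}\to\infty,$$

and Proposition 2(b) rules out the rate $m^{-1/2}$. ∎

## References

Altschuler, S. J., Angenent, S. B., Wang, Y. and Wu, L. F. (2008). On the spontaneous emergence of cell polarity. *Nature* **454**, 886–889.

Brunel, V.-E., Klusowski, J. M. and Yang, D. (2021). Estimation of convex supports from noisy measurements. *Bernoulli* **27**, 772–793.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* **39**, 1012–1041.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Annals of Statistics* **49**, 272–294.

Girard, S., Guillou, A. and Stupfler, G. (2012). Estimating an endpoint with high-order moments. *TEST* **21**, 697–729.

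Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statistics & Probability Letters* **68**, 39–49.

Hall, P. (1982). On estimating the endpoint of a distribution. *Annals of Statistics* **10**, 556–568.

Hall, P. and Simar, L. (2002). Estimating a changepoint, boundary, or frontier in the presence of observation error. *Journal of the American Statistical Association* **97**, 523–534.

Lavielle, M. and Aarons, L. (2016). What do we mean by identifiability in mixed effects models? *Journal of Pharmacokinetics and Pharmacodynamics* **43**, 111–122.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113**, 221–253.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *Journal of the American Statistical Association* **66**, 524–533.

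Takatsu, K. and Kuchibhotla, A. K. (2024). Generalized van Trees inequality: Local minimax bounds for non-differentiable functionals and irregular statistical models. arXiv:2405.06437.

Wei, J. (1999). On single interior spike solutions of the Gierer–Meinhardt system: uniqueness and spectrum estimates. *European Journal of Applied Mathematics* **10**, 353–378.

Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Annals of Mathematical Statistics* **43**, 113–122.

Xiao, Z., Brunel, N., Yang, Z. and Cui, X. (2016). Constrained nonlinear and mixed effects differential equation models for dynamic cell polarity signaling. arXiv:1605.00185.
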